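\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\mc}[1]{\mathcal{#1}}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for polyhedral GSIPs]{A short proof of the disjunctive
approach for generalized semi-infinite programs with polyhedral parameter sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns polynomial generalized semi-infinite programs whose parameter
sets are polyhedra. Hu, Nie and Zhong decomposed the Karush-Kuhn-Tucker (KKT) set
of such a program into explicit branches, and showed that an exchange method run on
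these branches gives a global optimizer. We give a short proof that quotes no
theorem on linear inequalities. One induction produces the multipliers together
with their branch. The same lemma certifies empty parameter sets. We also shorten
the proof of asymptotic convergence, remove its continuity hypothesis on the value
function, and correct one of its conclusions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In a generalized semi-infinite program (GSIP), a decision $x\in\re^n$ has to satisfy
one inequality for each parameter $u$ in a set that moves with $x$. We consider
\begin{equation}\label{eq:gsip}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & g(x,u)\ge 0\quad \forall u\in U(x)\coloneqq\{u\in\re^p\mid Au\ge b(x)\}.
\end{array}\right.
\end{equation}
Here $X\subseteq\re^n$, the constant matrix $A$ has rows $a_1^T,\ldots,a_m^T$, and
$f,g$ and the entries of $b$ are polynomials. Put
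\[
v(x)\coloneqq\inf_{u\in U(x)}g(x,u),\qquad
S(x)\coloneqq\{u\in U(x)\mid g(x,u)=v(x)\},
\]
so that the feasible set of \eqref{eq:gsip} is
$\mc{F}\coloneqq\{x\in X\mid v(x)\ge0\}$.

Several methods are available for GSIPs. Bilevel reformulations are treated in
\cite{Stein}, exchange and discretization schemes in \cite{Still}, and global
bounding schemes in \cite{MT}. Polynomial GSIPs are studied in \cite{HN}.
Our subject is the method of Hu, Nie and Zhong \cite{HNZ}, which has two ingredients.

\subsection{Cuts from Feasible Extensions}
Call a polynomial map $q:\re^n\to\re^p$ a \emph{selection} if $q(x)\in U(x)$
whenever $x\in X$ and $U(x)\ne\emptyset$. A selection with $q(\hat x)=w$ is a
\emph{feasible extension} of $w$ at $\hat x$. If $g(\hat x,w)<0$, the cut
$g(x,q(x))\ge0$ removes $\hat x$ and keeps all $x\in\mc{F}$ with $U(x)\neq\emptyset$.
For constant $U$ and $q$, adding such cuts is the method of Blankenship and Falk
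\cite{BF}. For GSIPs, its convergence is analyzed in \cite[Theorem~3.5]{HN} and
\cite[Theorem~4.5]{HNZ}. Both proofs estimate increments of $v$ and assume that $v$
is continuous at the limit point.

\subsection{Branches of the KKT Set}
The Karush-Kuhn-Tucker (KKT) points of $g(x,\cdot)$ on $U(x)$ form the set
\[
\mc{K}(x)\coloneqq\{u\in\re^p\mid \exists\lambda:\
A^T\lambda=\nabla_ug(x,u),\ \ 0\le Au-b(x)\perp\lambda\ge0\}.
\]
Let $\mc{P}$ consist of the index sets $J$ for which $(a_j)_{j\in J}$ is a basis of
the row space of $A$. Let $\mc{K}_J(x)$ consist of the KKT points that have a
multiplier $\lambda$ vanishing outside $J$. The main result of \cite{HNZ} has a
structural part and an algorithmic part. The first is the decomposition
\begin{equation}\label{eq:dcp}
\mc{K}(x)=\bigcup_{J\in\mc{P}}\mc{K}_J(x);
\end{equation}
see \cite[Theorem~3.4]{HNZ}, and \cite[Theorem~2.4]{NYZ} for its bilevel predecessor.
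The second is \cite[Theorem~4.6]{HNZ}: if the cutting procedure stops on every branch
$J$, and the case $U(x)=\emptyset$ is solved separately, then the best point found is
a global optimizer of \eqref{eq:gsip}.

The known proof first obtains some multiplier from the KKT theorem. It then thins out
the support by Carath\'eodory's theorem, and enlarges the support again to a basis.
A theorem of alternatives handles $U(x)=\emptyset$. Finally, each cutting loop is
identified with a bilevel problem. Our proof differs in the following ways.
\begin{itemize}
\item The multiplier and the basis are built together, by one induction
(Lemma~\ref{lem:basis}). The thinning and the enlarging disappear, and none of the
three theorems just named is quoted.

\item Global optimality follows from a cover of $\mc{F}$ that asks only whether
$\mc{K}_J(x)$ is nonempty. The bilevel problems are not needed. This also closes a
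gap, because the identification in \cite[Lemma~4.3]{HNZ} can fail.

\item Asymptotic convergence follows by taking the limit in one line of
inequalities, with no assumption on $v$. One conclusion of \cite[Theorem~4.5]{HNZ}
is false as stated. We determine exactly when it holds and give a counterexample.
\end{itemize}

The tools are classical. Lemma~\ref{lem:basis} is a form of the fundamental theorem
of linear inequalities \cite[Theorem~7.1]{Sch}, and its proof follows the inductive
proofs of Farkas' lemma by Komornik \cite{Kom} and Bartl \cite{Bar}; see also
\cite[Section~4]{DK}. The point is that this induction can carry a basis along at the
cost of one sentence. It therefore does the work of all three theorems, without the
ratio test of the usual Carath\'eodory argument and without closedness of cones
(compare \cite{Kag}). The comparison of consecutive terms of a subsequence in
Theorem~\ref{thm:asym} is the standard device for exchange methods \cite{BF}.

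Section~\ref{sec:pre} fixes notation and proves the lemma.
Section~\ref{sec:dcp} derives \eqref{eq:dcp} and the cover of $\mc{F}$.
Section~\ref{sec:alg} treats the algorithm. Section~\ref{sec:ex} contains the
counterexample, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $[m]=\{1,\ldots,m\}$. A subscript $J\subseteq[m]$ on $A$, $b$ or $\lambda$
keeps the rows indexed by $J$. Vector inequalities are entrywise, and
$s\perp\lambda$ means $s^T\lambda=0$. An empty sum is zero, and
$\inf\emptyset=+\infty$.

\subsection{Implied Linear Inequalities}
All that we need about polyhedra is contained in the next lemma.

\begin{lemma}\label{lem:basis}
Let $\ell,\ell_1,\ldots,\ell_m$ be linear forms on a real vector space $V$, and let
$I\subseteq[m]$. Suppose that, for all $d\in V$,
\begin{equation}\label{eq:imp}
\ell_j(d)\ge0\ \ (\forall j\in I)\quad\Longrightarrow\quad \ell(d)\ge0.
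\end{equation}
Then there is $J\subseteq[m]$ such that $(\ell_j)_{j\in J}$ is a basis of
$\operatorname{span}\{\ell_1,\ldots,\ell_m\}$ and
$\ell=\sum_{j\in I\cap J}\lambda_j\ell_j$ with all $\lambda_j\ge0$.
\end{lemma}

\begin{proof}
We use induction on $|I|$. If $I=\emptyset$, then $\ell=0$ and any basis will do.
Otherwise pick $i\in I$. We are done if \eqref{eq:imp} holds for $I\setminus\{i\}$.
So let $d$ satisfy $\ell(d)<0$ and $\ell_j(d)\ge0$ for all $j\in I\setminus\{i\}$.
Then $\ell_i(d)<0$ by \eqref{eq:imp}.

On the hyperplane $H=\ker\ell_i$, condition \eqref{eq:imp} does hold for
$I\setminus\{i\}$. Induction gives a set $J'\not\ni i$ and coefficients
$\lambda_j\ge0$ for the restrictions of the forms to $H$. The forms that vanish on
$H$ are the multiples of $\ell_i$. Hence $J=J'\cup\{i\}$ indexes a basis of
$\operatorname{span}\{\ell_1,\ldots,\ell_m\}$, and
\[
\ell=\lambda_i\ell_i+\sum_{j\in I\cap J'}\lambda_j\ell_j
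\quad\mbox{for some }\lambda_i\in\re.
\]
Evaluation at $d$ gives $\lambda_i\ell_i(d)\le\ell(d)<0$, so $\lambda_i>0$.
\end{proof}

\section{A Disjunctive Cover of the Feasible Set}\label{sec:dcp}
We split $\mc{F}$ according to whether $U(x)$ is empty, and then according to the
branches. The following hypothesis is part of \cite[Assumption~3.1]{HNZ}.
It is in force from Subsection~\ref{ssc:cover} on.

\begin{ass}\label{as:bdd}
Every point of $X$ has a neighborhood on which the sets $U(x)$ are uniformly bounded.
\end{ass}

\subsection{Empty Parameter Sets}
Let $\mc{F}_0\coloneqq\{x\in X\mid U(x)=\emptyset\}$, and consider
\begin{equation}\label{eq:P0}
\left\{\begin{array}{rl}
\bar f\coloneqq\min\limits_{(x,y)} & f(x)\\
\st & x\in X,\ \ y\ge0,\ \ A^Ty=0,\ \ b(x)^Ty=1.
\end{array}\right.
\end{equation}

\begin{proposition}\label{prop:empty}
The feasible set of \eqref{eq:P0} projects onto $\mc{F}_0$.
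\end{proposition}

\begin{proof}
If $(x,y)$ is feasible, any $u\in U(x)$ would give $0=y^TAu\ge y^Tb(x)=1$.
Conversely, if $U(x)=\emptyset$, then $Au-tb(x)\ge0$ implies $-t\ge0$, since otherwise
$u/t\in U(x)$. By Lemma~\ref{lem:basis}, some $y\ge0$ satisfies
$-t=y^T(Au-tb(x))$ for all $(u,t)$. Thus $A^Ty=0$ and $b(x)^Ty=1$.
\end{proof}

\subsection{Decomposition of KKT Sets}
For $J\in\mc{P}$, the rows of $A_J$ are independent. The only possible solution of
$A_J^T\lambda_J=\nabla_ug(x,u)$ is therefore the polynomial vector
\[
\lambda_J(x,u)\coloneqq(A_JA_J^T)^{-1}A_J\nabla_ug(x,u),
\]
the \emph{partial Lagrange multiplier expression} of \cite{NYZ,HNZ}. Consequently,
\begin{equation}\label{eq:KJ}
\mc{K}_J(x)=\left\{u\in U(x)\,\left|\,
\begin{array}{l}
A_J^T\lambda_J(x,u)=\nabla_ug(x,u),\\
0\le A_Ju-b_J(x)\perp\lambda_J(x,u)\ge0
\end{array}\right.\right\}.
\end{equation}

\begin{theorem}\label{thm:dcp}
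For every $x\in\re^n$, we have
$S(x)\subseteq\mc{K}(x)=\bigcup_{J\in\mc{P}}\mc{K}_J(x)$.
\end{theorem}

\begin{proof}
By definition $\mc{K}_J(x)\subseteq\mc{K}(x)$, so it suffices to place each
$u\in\mc{K}(x)\cup S(x)$ in a branch. Let $c=\nabla_ug(x,u)$ and
$I=\{j\mid a_j^Tu=b_j(x)\}$. If $A_Id\ge0$, then $c^Td\ge0$. For $u\in\mc{K}(x)$, this
is because $c=A_I^T\lambda_I$ with $\lambda_I\ge0$. For $u\in S(x)$, it is because
$u+td\in U(x)$ for small $t>0$. Lemma~\ref{lem:basis} now gives $J\in\mc{P}$ and
$\lambda\ge0$, vanishing outside $I\cap J$, with $A^T\lambda=c$.
This says that $u\in\mc{K}_J(x)$.
\end{proof}

\subsection{The Cover}\label{ssc:cover}
If $x\in X$ and $U(x)\neq\emptyset$, then $U(x)$ is compact and $S(x)\ne\emptyset$.
So Theorem~\ref{thm:dcp} yields
\begin{equation}\label{eq:cover}
\mc{F}=\mc{F}_0\cup\bigcup_{J\in\mc{P}}\mc{F}_J,\qquad\mbox{where}\quad
\mc{F}_J\coloneqq\{x\in\mc{F}\mid\mc{K}_J(x)\ne\emptyset\}.
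\end{equation}
For comparison, the analysis in \cite{HNZ} works with the bilevel problems
\begin{equation}\label{eq:bilevel}
\left\{\begin{array}{cl}
\min\limits_{(x,u)} & f(x)\\
\st & x\in X,\ \ u\in\mc{K}_J(x)\cap S(x),\ \ g(x,u)\ge0.
\end{array}\right.
\end{equation}
Every feasible pair of \eqref{eq:bilevel} has $v(x)=g(x,u)\ge0$, hence
$x\in\mc{F}_J$. The set $\mc{F}_J$ may contain further points, and it is over
$\mc{F}_J$ that the algorithm minimizes.

\section{Analysis of the Algorithm}\label{sec:alg}
As in \cite[Assumption~4.1]{HNZ}, we suppose that cuts can be generated.

\begin{ass}\label{as:ext}
For $\hat x\in X$, each $w\in U(\hat x)$ has a feasible extension at $\hat x$.
\end{ass}

\subsection{The Algorithm of Hu, Nie and Zhong}
We restate \cite[Algorithm~4.2]{HNZ}. As there, each feasible subproblem is
understood to be solved for a global optimizer. An infeasible one has value $+\infty$.

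\begin{algorithm}\label{alg}
Fix a finite, possibly empty, set $\Phi_0$ of selections.
\begin{description}
\item[Step 1] Compute the value $\bar f$ of \eqref{eq:P0} and, if that problem is
feasible, an optimizer $(\bar x,\bar y)$.

\item[Step 2] For each $J\in\mc{P}$, run this inner loop for $k=0,1,\ldots$
\begin{description}
\item[Step 2.1] Compute an optimizer $(x^k,u^k)$ of
\begin{equation}\label{eq:PJk}
\left\{\begin{array}{rl}
f_{J,k}\coloneqq\min\limits_{(x,u)} & f(x)\\
\st & x\in X,\ \ u\in\mc{K}_J(x),\ \ g(x,u)\ge0,\\
& g(x,\phi(x))\ge0\quad\forall\phi\in\Phi_k.
\end{array}\right.
\end{equation}
If there is no feasible point, leave the loop with $f_J^*\coloneqq+\infty$.

\item[Step 2.2] If $v(x^k)\ge0$, leave the loop with $f_J^*\coloneqq f_{J,k}$ and
$x_J^*\coloneqq x^k$.

\item[Step 2.3] Otherwise choose $\hat u^k\in S(x^k)$ and a feasible extension $q_k$
of $\hat u^k$ at $x^k$. Put $\Phi_{k+1}\coloneqq\Phi_k\cup\{q_k\}$.
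\end{description}

\item[Step 3] Return $f^*\coloneqq\min\{\bar f,\,f_J^*\ (J\in\mc{P})\}$. If
$f^*<+\infty$, also return a point $x^*$ among $\bar x$ and the $x_J^*$ with
$f(x^*)=f^*$.
\end{description}
\end{algorithm}

If $x\in\mc{F}_J$, then $g(x,\cdot)\ge0$ on $U(x)$, and $U(x)$ contains both the
nonempty set $\mc{K}_J(x)$ and all the points $\phi(x)$. So $(x,u)$ is feasible for
\eqref{eq:PJk} for any $u\in\mc{K}_J(x)$. Hence, at every iteration,
\begin{equation}\label{eq:lower}
f_{J,k}\le\inf_{x\in\mc{F}_J}f(x).
\end{equation}

\subsection{Convergence of the Inner Loop}
We first treat a loop that does not stop. The family $(q_k)$ is
\emph{equicontinuous at $\hat x$} if $\sup_k\|q_k(x)-q_k(\hat x)\|\to0$ as
$x\to\hat x$. This is the condition called uniform continuity at $\hat x$ in
\cite{HN,HNZ}.

\begin{theorem}\label{thm:asym}
Suppose the inner loop for $J$ is infinite. Let $(\hat x,\hat u)$ be an accumulation
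point of $(x^k,\hat u^k)$ with $\hat x\in X$ (which is automatic for closed $X$), and
let $(q_k)$ be equicontinuous at $\hat x$. Then $v(\hat x)=0$, and $\hat x$ minimizes
$f$ over $\mc{F}_J$. Moreover, $\hat x$ is optimal for \eqref{eq:bilevel} if and only
if $\mc{K}_J(\hat x)\cap S(\hat x)\ne\emptyset$.
\end{theorem}

\begin{proof}
By Assumption~\ref{as:bdd}, a subsequence of $(x^k,\hat u^k,u^k)$ converges to some
$(\hat x,\hat u,\tilde u)$. Then $\hat u\in U(\hat x)$, and
$\tilde u\in\mc{K}_J(\hat x)$ by \eqref{eq:KJ}. Let $k'$ be the successor of $k$ in
this subsequence. Since $q_k(x^k)=\hat u^k$, equicontinuity gives
$q_k(x^{k'})\to\hat u$. Take any $w\in U(\hat x)$ and a feasible extension $q$ of $w$
at $\hat x$. The $k$th cut fails at $x^k$ and holds at $x^{k'}$, and
$\hat u^k\in S(x^k)$. Therefore
\begin{equation}\label{eq:line}
g(x^k,\hat u^k)<0\le g(x^{k'},q_k(x^{k'})),\qquad g(x^k,\hat u^k)\le g(x^k,q(x^k)).
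\end{equation}
In the limit, $0=g(\hat x,\hat u)\le g(\hat x,w)$. So $v(\hat x)=0$ and
$\hat x\in\mc{F}_J$. As $f(\hat x)=\lim f_{J,k}$, it is a minimizer by
\eqref{eq:lower}. Finally, feasible pairs of \eqref{eq:bilevel} have $x\in\mc{F}_J$,
so $(\hat x,u)$ is optimal there exactly when it is feasible, that is, when
$u\in\mc{K}_J(\hat x)\cap S(\hat x)$.
\end{proof}

If $v$ is assumed continuous at $\hat x$, as in \cite{HNZ}, the first half of
\eqref{eq:line} already gives $v(\hat x)=\lim g(x^k,\hat u^k)=0$. Extensions are then
needed only at the iterates. In \cite[Theorem~4.5]{HNZ}, optimality for
\eqref{eq:bilevel} is asserted without the condition
$\mc{K}_J(\hat x)\cap S(\hat x)\ne\emptyset$. Example~\ref{ex} shows that this
condition can fail.

\subsection{Global Optimality}
The next statement is \cite[Theorem~4.6]{HNZ}. Its proof does not use
Theorem~\ref{thm:asym}.

\begin{theorem}\label{thm:main}
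If every inner loop of Algorithm~\ref{alg} stops, then $f^*$ is the optimal value of
\eqref{eq:gsip}. If \eqref{eq:gsip} is feasible, then $x^*$ is a global optimizer.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:empty}, $f\ge\bar f$ on $\mc{F}_0$. By \eqref{eq:lower},
$f\ge f_J^*$ on $\mc{F}_J$. So $f\ge f^*$ on $\mc{F}$ by \eqref{eq:cover}.
If $f^*=+\infty$, this means $\mc{F}=\emptyset$. Otherwise $f(x^*)=f^*$, and
$x^*\in\mc{F}$ by Proposition~\ref{prop:empty} or by the test in Step~2.2.
\end{proof}

The proof also allows infinite loops that satisfy the hypotheses of
Theorem~\ref{thm:asym}, if we put $x_J^*=\hat x$ and $f_J^*=f(\hat x)$ for them.

In \cite{HNZ}, the symbol $f_J^*$ is also used for the optimal value of
\eqref{eq:bilevel}. That number may differ from the one computed in Step~2, but it
leads to the same $f^*$. Indeed, by Theorem~\ref{thm:dcp}, the feasible sets of the
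problems \eqref{eq:bilevel} together project onto $\mc{F}\setminus\mc{F}_0$.

\section{An Example}\label{sec:ex}
We show that $\mc{F}_J$ cannot be replaced by the feasible set of \eqref{eq:bilevel},
even when $U$ and all extensions are constant.

\begin{example}\label{ex}
Consider the problem
\[
\left\{\begin{array}{cl}
\min\limits_{x\in[0,1]} & -x\\
\st & u_1^2-2xu_1+u_2(2-u_2)\ge0\quad\forall u\in[0,1]^2.
\end{array}\right.
\]
For $x\in[0,1]$, we have $S(x)=\{(x,0)\}$ and $v(x)=-x^2$. Let $J$ index the
constraints $u_1\ge0$ and $-u_2\ge-1$. Then $\lambda_J(x,u)=2(u_1-x,\,u_2-1)$, so
$\mc{K}_J(x)=\{(x,1)\}$. Hence \eqref{eq:bilevel} is infeasible, although
$g=1-x^2\ge0$ on $\mc{K}_J(x)$.

Take $\Phi_0=\emptyset$ and $q_k\equiv(x^k,0)$. For $x^k>0$, the $k$th cut reads
$x\le x^k/2$. So the loop is infinite, with $x^k=2^{-k}$. All hypotheses of
\cite[Theorem~4.5]{HNZ} hold, but the limit $\hat x=0$ is not an optimizer of the
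infeasible problem \eqref{eq:bilevel}. It does minimize $f$ over $\mc{F}_J=\{0\}$.

With the objective $x$ in place of $-x$, the loop stops at $x^0=0$, while
\eqref{eq:bilevel} is still infeasible. This contradicts the tightness claim of
\cite[Lemma~4.3]{HNZ}.
\end{example}

The conclusion of \cite[Theorem~4.5]{HNZ} becomes true if the cuts in \eqref{eq:PJk}
are strengthened to $g(x,\phi(x))\ge g(x,u)$, as is done for bilevel programs in
\cite{NYZ}. These cuts are valid for \eqref{eq:bilevel}, so $f(\hat x)$ is at most its
optimal value. The inequalities \eqref{eq:line} still give $v(\hat x)=0$. In addition,
\[
0\le g(x^{k'},u^{k'})\le g(x^{k'},q_k(x^{k'}))\to0,
\]
so $\tilde u\in\mc{K}_J(\hat x)\cap S(\hat x)$ and $(\hat x,\tilde u)$ solves
\eqref{eq:bilevel}.

\section{Conclusions}\label{sec:con}
The disjunctive approach to polyhedral GSIPs rests on a single induction on the number
of inequalities. It gives the KKT decomposition, the existence of multipliers and the
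certificate for empty parameter sets. Global optimality is then a consequence of the
cover \eqref{eq:cover} and the bound \eqref{eq:lower}. For infinite loops, the feasible
extensions that define the cuts also make the continuity hypothesis on the value
function unnecessary.

\begin{thebibliography}{99}

\bibitem{Bar}
D.~Bartl, \emph{A very short algebraic proof of the Farkas Lemma},
Math. Methods Oper. Res. 75 (2012), 101--104.

\bibitem{BF}
J.~W. Blankenship and J.~E. Falk, \emph{Infinitely constrained optimization problems},
J. Optim. Theory Appl. 19 (1976), 261--281.

\bibitem{DK}
M.~Dvorak and V.~Kolmogorov, \emph{Duality theory in linear optimization and its
extensions: formally verified}, arXiv:2409.08119.

\bibitem{HN}
X.~Hu and J.~Nie, \emph{Polynomial optimization relaxations for generalized
semi-infinite programs}, arXiv:2303.14308.

\bibitem{HNZ}
X.~Hu, J.~Nie and S.~Zhong, \emph{A global approach for generalized semi-infinite
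programs with polyhedral parameter sets}, arXiv:2502.01075.
(Theorem~3.4 is numbered 3.3 in an earlier version.)

\bibitem{Kag}
W.~Kager, \emph{A short simple proof of closedness of convex cones and Farkas' lemma},
arXiv:2208.11678.

\bibitem{Kom}
V.~Komornik, \emph{A simple proof of Farkas' lemma},
Amer. Math. Monthly 105 (1998), 949--950.

\bibitem{MT}
A.~Mitsos and A.~Tsoukalas, \emph{Global optimization of generalized semi-infinite
programs via restriction of the right hand side}, J. Global Optim. 61 (2015), 1--17.

\bibitem{NYZ}
J.~Nie, J.~J. Ye and S.~Zhong, \emph{Partial Lagrange multiplier expressions and
disjunctive decompositions for bilevel optimization}, arXiv:2304.00695.

\bibitem{Sch}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{Stein}
O.~Stein, \emph{Bi-level Strategies in Semi-infinite Programming}, Kluwer, 2003.

\bibitem{Still}
G.~Still, \emph{Generalized semi-infinite programming: numerical aspects},
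Optimization 49 (2001), 223--242.

\end{thebibliography}

\end{document}
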